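\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\dee}{\mathcal D}
\newcommand{\scl}{\mathcal L}
\newcommand{\sch}{\mathcal H}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Op}{\mathcal O}
\newcommand{\cell}{\mathcal C}
\newcommand{\BL}{\mathcal B_R^{\mathrm{Lip}}}
\newcommand{\nuL}{\nu_R^{\mathrm{Lip}}}

\begin{document}
\title{Counting the convex dual problems needed to solve the Quadratic-Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The scheme of Acharya and Ginster assigns a convex variational principle to the Pontryagin system for each choice of a base state. We ask how many such principles are needed to produce the exact optimal controls for a whole set of initial states. The problem studied is the Quadratic-Quadratic Regulator with positive definite control cost, under an a priori bound on the state.

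Near an initial state with a unique optimal control, it is shown that one principle suffices if the state is not a conjugate point, and that otherwise no finite number does. For quadratic auxiliary potentials with fixed weights and bounded parameters, sharp rates are obtained. Coming within $\eps$ of such a conjugate point takes at least order $\eps^{-1/3}$ principles. Near a cusp the exact order is $\eps^{-1/2}$ in the plane, and also in higher dimensions if base states may be Lipschitz functions of the initial state. For a scalar state, an interval free of shocks and conjugate points needs a number comparable to $1+\int|V''|^2$, where $V$ is the value function.
\end{abstract}

\section{Introduction}

Acharya and Ginster \cite{AG} associate a family of convex dual functionals with the necessary conditions of optimal control. A member of the family is selected by an auxiliary potential, typically the squared distance to a \emph{base state}, and by a free boundary value $\lambda^0$. A dual-to-primal (DtP) mapping turns its minimizer, formally, into a solution of the Pontryagin system. For the Quadratic-Quadratic Regulator (QQR) they prove that minimizers exist, under smallness and invertibility assumptions. They also observe that for linear dynamics one functional serves all initial states, so that most of the work can be done off-line.

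We ask what remains of this last property when the dynamics is nonlinear. \emph{How many dual problems must be prepared in advance so that, for every initial state in a given set, each optimal control is returned by one of them?}

We take the control cost to be positive definite and, when counting, assume the state bound (H) of Sec.~\ref{sec:ext}, which holds for the Lorenz system and for Galerkin truncations of the Navier--Stokes equations. The answer is governed by conjugate points. Near an initial state with a unique optimal control the number is one or infinity, and it is infinity exactly when the optimal extremal is degenerate. This failure persists for non-quadratic potentials and for potentials that depend on the initial state in a Lipschitz way. In a planar example, finitely many dual problems cannot even return \emph{some} solution of the Pontryagin system for each initial state of a short segment.

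For quadratic potentials with fixed weights and bounded parameters we also determine how the number grows.
\begin{itemize}
\item It is at least of order $\eps^{-1/3}$ at distance $\eps$ from any conjugate point with a unique optimal control, and this order is attained.
\item Along a segment with direction $e$ that avoids shocks and conjugate points, it lies between constant multiples of $1+\int|\nabla^2V e|^2$ and $1+\int|\nabla^2V|^2$.
\item Near a cusp in the plane its exact order is $\eps^{-1/2}$. In higher dimensions the order is still $\eps^{-1/2}$ for base states that are Lipschitz in the initial state. For fixed base states it lies between $\eps^{-1/2}$ and $\eps^{-1}$, and both ends occur.
\end{itemize}
All lower bounds come from one monotonicity inequality, which also has a favorable consequence. If a fixed quadratic potential solves the Pontryagin system on a connected open set of initial states, then the extremals it returns are nondegenerate and have constant Morse index. For an unforced problem with zero base state and $\lambda^0=0$, they are strict local minimizers throughout the largest such set containing the origin, although only first-order conditions were built into the scheme.

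The duality goes back to Brenier \cite{Br}, who proved consistency with smooth solutions of the Euler equations for short times. A solution is always recovered when it is used as its own base state \cite{ASZ,AG}. Vorotnikov and Acharya \cite{VA} exhibit large classes of base states that recover a given solution of the Nash system, and adaptive updates of the base state are developed in \cite{VA,AKS}. Each of these results concerns a single datum. Closest to our upper bounds is the work of Cifuentes, Agarwal, Parrilo and Thomas \cite{CAPT}, who prove that Lagrangian relaxations of finite-dimensional quadratic programs stay exact near a regular point, within a radius set by a smallest singular value; see also \cite{CHS}. Our Proposition~\ref{prop:suff} is a version of their argument. The idea of counting steps by integrating a condition number along a path is due to Shub \cite{Sh}, and the memory needed to store warm starts for gradient methods is studied in \cite{PCSM}. For conjugate points and shocks in optimal control we refer to \cite{CF,CS,BMN}. We know of no earlier lower bound on the number of dual problems. Our bounds concern exact recovery by problems fixed in advance, and do not apply to adaptive schemes or to approximate solutions.

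The paper is arranged as follows. Sec.~\ref{sec:ext} collects standard facts on extremals. Sec.~\ref{sec:dual} recalls the dual problems and gives a sufficient condition for recovery. The monotonicity inequality and the result on the Morse index are proved in Sec.~\ref{sec:mono}. Sec.~\ref{sec:count} treats conjugate points and segments. Sec.~\ref{sec:cusp} treats cusps and ends with an explicit example.

Regarding notation, $\|\cdot\|$ is the norm of $L^2(0,T)$ and $\nabla\Psi$ is the Jacobian matrix of a map $\Psi$. The letters $c,\bar c$ denote positive constants that may change between occurrences. We write $X\lesssim X'$ for $X\le\bar cX'$, and $X\asymp X'$ if also $X'\lesssim X$. Constants may always depend on the data of the control problem.

\section{Extremals and optimal controls of the QQR}\label{sec:ext}

Let $B,G\in\R^{n\times n}$ be symmetric positive semi-definite and $C\in\R^{m\times m}$ symmetric positive definite. Let $M\in\R^{n\times n}$, $N\in\R^{n\times m}$, and let $A:[0,T]\to\R^n$ be continuous. Let $F:\R^n\times\R^n\to\R^n$ be symmetric and bilinear, and define the matrix $(pF)$ by $v\cdot(pF)v'=p\cdot F(v,v')$. Given an initial state $\xi$, the QQR asks for $u\in L^2$ minimizing
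\[
J(\xi,u)=\half\int_0^T(x\cdot Bx+u\cdot Cu)\,dt+\half x(T)\cdot Gx(T),
\]
where
\[
\dot x=f(x,u,t):=A+Mx+Nu+\half F(x,x),\qquad x(0)=\xi .
\]
We set $J=+\infty$ if $x$ does not exist on all of $[0,T]$. The set $\{J<\infty\}$ is open and $J$ is smooth on it. The value function is $V(\xi)=\inf_uJ(\xi,u)$. With the co-state defined by
\begin{equation}\label{eq:costate}
\dot p=Bx-M^Tp-(pF)x,\qquad p(T)=-Gx(T),
\end{equation}
an integration by parts gives
\begin{equation}\label{eq:gradJ}
\p_uJ=Cu-N^Tp,\qquad \p_\xi J=-p(0).
\end{equation}

An \emph{extremal} is a triple $U=(x,u,p)$ on $[0,T]$ that satisfies $\dot x=f$, \eqref{eq:costate} and $Cu=N^Tp$. This is the primal system of \cite[Sec.~4]{AG}. An extremal is determined by its final state $y=x(T)$, and we identify it with $y$. The final states of extremals form an open set $\Y\subset\R^n$, on which $y\mapsto U_y=(x_y,u_y,p_y)$ is real analytic. Put
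\[
\Psi(y)=x_y(0),\qquad P(y)=p_y(0),\qquad j(y)=J(\Psi(y),u_y).
\]
We call $y$ \emph{degenerate} if $\nabla\Psi(y)$ is singular. Otherwise we set $\kappa(y)=1+|\nabla\Psi(y)^{-1}|$.

For $y,y'$ in a compact set $Y\subset\Y$, Gronwall's inequality in both directions of time gives
\begin{equation}\label{eq:bilip}
|U_{y'}(t)-U_y(t)|\asymp|y'-y|\quad(0\le t\le T),\qquad |\nabla\Psi(y)v|+|\nabla P(y)v|\asymp|v| .
\end{equation}
By \eqref{eq:gradJ} we have $dj=-P\cdot d\Psi$, so that $\nabla P^T\nabla\Psi$ is symmetric. Hence
\begin{equation}\label{eq:lagr}
0\ne v\in\ker\nabla\Psi(y)\quad\Longrightarrow\quad 0\neq\nabla P(y)v\ \perp\ \operatorname{im}\nabla\Psi(y).
\end{equation}

Whenever global minimizers are discussed, we work on an open set $\Omega\subset\R^n$ and assume:
\begin{itemize}
\item[(H)] $V<\infty$ on $\Omega$, and $\|x\|_{L^\infty}$ is bounded on every set of pairs $(\xi,u)$ on which $|\xi|+J(\xi,u)$ is bounded.
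\end{itemize}
If $x\cdot F(x,x)\equiv0$, the energy estimate gives (H) with $\Omega=\R^n$. If $B$ is positive definite, (H) holds with $\Omega=\{V<\infty\}$, because the cost then bounds $\dot x$ in $L^1$. By \eqref{eq:gradJ} every optimal control belongs to an extremal. We write $\Op(K)\subset\Y$ for the set of optimal extremals with initial state in $K$.

\begin{proposition}\label{prop:compact}
Assume \textup{(H)} and let $K\subset\Omega$ be compact. Then $\Op(K)$ is compact and $\Psi(\Op(K))=K$.
\end{proposition}
\begin{proof}
As an infimum of upper semicontinuous functions, $V$ is upper semicontinuous. Let $\xi_k\to\xi$ in $K$ and $J(\xi_k,u_k)\le V(\xi_k)+1/k$. Then $u_k$ is bounded in $L^2$, and $x_k$ is bounded in $L^\infty$ and hence in $H^1$. Along a subsequence, $u_k\rightharpoonup u$ and $x_k\to x$ uniformly. The limit solves the state equation and $J(\xi,u)\le V(\xi)$. Thus $x_k(T)\to x(T)\in\Op(\xi)$, which proves both claims.
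\end{proof}

In particular, if $\Op(\xi_*)=\{y_*\}$, then all optimal extremals from $\xi$ tend to $y_*$ as $\xi\to\xi_*$. We call $\xi\in\Omega$ a \emph{shock} if $\Op(\xi)$ has more than one element, a \emph{conjugate point} if it has a degenerate element, and \emph{regular} if it is neither. Regular points form an open set. On this set the optimal extremal $y(\xi)$ is a local inverse of $\Psi$ and $\nabla V=-P(y(\xi))$. By \eqref{eq:bilip}, uniformly over the regular points of a compact subset of $\Omega$ and over unit vectors $e$,
\begin{equation}\label{eq:hess}
|\nabla y(\xi)e|\asymp1+|\nabla^2V(\xi)e|,\qquad \kappa(y(\xi))\asymp1+|\nabla^2V(\xi)| .
\end{equation}

\section{The dual problems and the extremals they recover}\label{sec:dual}

A \emph{design} $b$ assigns to each $\xi\in\R^n$ a vector $\lambda^0_\xi\in\R^n$ and an auxiliary potential $\sch_\xi(U,t)$. The potential is $C^2$ in $U$ and measurable in $t$, with $\sch_\xi(0,\cdot)\in L^1$ and $\p_U\sch_\xi(0,\cdot)\in L^2$. We require that for each $\rho$ there is $\Lambda>0$ such that, for $|U|,|\xi|,|\xi'|\le\rho$,
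\begin{equation}\label{eq:design}
\Lambda^{-1}I\le\p_U^2\sch_\xi\le\Lambda I,\qquad
|\lambda^0_\xi-\lambda^0_{\xi'}|+\Big\|\sup_{|U|\le\rho}|\p_U\sch_\xi-\p_U\sch_{\xi'}|\Big\|\le\Lambda|\xi-\xi'| .
\end{equation}
The main example is the \emph{quadratic} potential of \cite{AG} with base state $\bar U=(\bar x,\bar u,\bar p)\in L^2$,
\[
Q=\half\big(a_x|x-\bar x|^2+a_u|u-\bar u|^2+a_p|p-\bar p|^2\big).
\]
The weights $a_x,a_u,a_p>0$ are fixed throughout, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product with these weights. Let $\BL$ be the class of quadratic designs for which $\xi\mapsto(\bar U_\xi,\lambda^0_\xi)\in L^2\times\R^n$ is bounded by $R$ and $R$-Lipschitz. Let $\mathcal B_R\subset\BL$ consist of those that do not depend on $\xi$. When we specify only a base state, we mean the quadratic design with $\lambda^0=0$.

For dual fields $D=(\gamma,\mu,\lambda)\in H^1\times L^2\times H^1$ write $\dee=(D,\dot\gamma,\dot\lambda)$ and
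\[
\scl_\xi(U,\dee,t)=-x\cdot\dot\gamma-\gamma\cdot f-p\cdot\dot\lambda-\lambda\cdot\big(Bx-M^Tp-(pF)x\big)+\mu\cdot(N^Tp-Cu)-\sch_\xi(U,t).
\]
The convex dual problem of \cite{AG} is to minimize
\[
\tilde S_\xi[D]=\int_0^T\sup_U\scl_\xi(U,\dee,t)\,dt-\gamma(0)\cdot\xi
\quad\text{on}\quad\mathcal A_\xi=\{D:\lambda(0)=\lambda_\xi^0,\ \gamma(T)=G\lambda(T)\}.
\]
Let $y\in\Y$ and $\xi=\Psi(y)$. We say that $b$ \emph{recovers} $y$ if there is a minimizer $D$ of $\tilde S_\xi$ such that
\begin{equation}\label{eq:recover}
U_y(t)\ \text{ maximizes }\ \scl_\xi(\cdot,\dee(t),t)\quad\text{for a.e. }t .
\end{equation}
The set $\cell_b\subset\Y$ of recovered extremals is the \emph{cell} of $b$. Recovery is \emph{strict} if both the minimizer and the maximizer are unique, so that the DtP mapping returns $U_y$ without ambiguity. Our lower bounds hold for recovery, and all our upper bounds are achieved with strict recovery.

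Along an extremal, $\scl_\xi=-\frac{d}{dt}(x\cdot\gamma+p\cdot\lambda)-\sch_\xi$. Therefore, for any $\xi$, any $y\in\Y$ and any $D$ with $\lambda(0)=\lambda^0_\xi$,
\begin{equation}\label{eq:identity}
\int_0^T\scl_\xi(U_y,\dee,t)\,dt=\gamma(0)\cdot\Psi(y)-E_\xi(y)-y\cdot\big(\gamma(T)-G\lambda(T)\big),
\end{equation}
where
\[
E_\xi(y):=\int_0^T\sch_\xi(U_y,t)\,dt-\lambda^0_\xi\cdot P(y).
\]
If $\xi=\Psi(y)$, it follows that $\tilde S_\xi\ge-E_\xi(y)$ on $\mathcal A_\xi$, with equality exactly when \eqref{eq:recover} holds. So any $D\in\mathcal A_\xi$ satisfying \eqref{eq:recover} is a minimizer.

Put $L=M+F(x_y,\cdot)$ and $(h_x,h_u,h_p)=\p_U\sch_\xi(U_y,t)$. The DtP equations $\p_U\scl_\xi(U_y,\dee,t)=0$ read
\begin{equation}\label{eq:dtp}
\dot\gamma=-L^T\gamma-B\lambda+(p_yF)\lambda-h_x,\qquad
\dot\lambda=L\lambda+N\mu-h_p,\qquad
N^T\gamma+C\mu=-h_u .
\end{equation}
If $D$ solves \eqref{eq:dtp} with $\lambda(0)=\lambda_\xi^0$, then differentiating \eqref{eq:identity} in $y$, with $D$ and $\xi$ fixed, gives
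\begin{equation}\label{eq:transv}
\gamma(T)-G\lambda(T)=\nabla\Psi(y)^T\gamma(0)-\nabla E_\xi(y).
\end{equation}

\begin{proposition}\label{prop:suff}
For each compact $Y\subset\Y$ there are $c_0,c_1>0$ with the following property. Let $y\in Y$ be nondegenerate and $\bar U\in L^2$. Put $E(y')=\half\langle U_{y'}-\bar U,U_{y'}-\bar U\rangle$ and $\eta=\nabla\Psi(y)^{-T}\nabla E(y)$. If
\[
|\eta|+\|U_y-\bar U\|\le c_0,
\]
then the base state $\bar U$ strictly recovers $y$. In particular, this is so if $\bar U=U_{\bar y}$ with $\bar y\in Y$ and $\kappa(y)|y-\bar y|\le c_1$.
\end{proposition}
\begin{proof}
Eliminate $\mu$ from \eqref{eq:dtp} and solve the resulting linear ODE with $\gamma(0)=\eta$ and $\lambda(0)=0$. By \eqref{eq:transv}, the solution $D$ lies in $\mathcal A_\xi$. By Gronwall's inequality, $|\gamma|+|\lambda|\lesssim c_0$ on $[0,T]$. The Hessian of $\scl_\xi$ in $U$ differs from $-\p_U^2Q$ by $O(|\gamma|+|\lambda|)$, so it is negative definite for small $c_0$. Hence \eqref{eq:recover} holds with a unique maximizer.

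Any minimizer has the value $-E(y)$ and so satisfies \eqref{eq:recover} and \eqref{eq:dtp}. By \eqref{eq:transv} it has $\gamma(0)=\eta$, and therefore it equals $D$. The last claim follows from $|\nabla E(y)|\lesssim\|U_y-U_{\bar y}\|\lesssim|y-\bar y|$.
\end{proof}

\section{A monotonicity inequality for recovered extremals}\label{sec:mono}

Assumption (H) is not used in this section. Near a degenerate extremal, the boundary value problem for \eqref{eq:dtp} becomes singular and gives no bound on $D$. The maximality in \eqref{eq:recover} supplies one.

\begin{proposition}\label{prop:bound}
Let $b$ be a design and let $Y\subset\Y$ be compact. If $y\in Y$ and $D\in\mathcal A_{\Psi(y)}$ satisfy \eqref{eq:recover}, then $\|\gamma\|_{L^\infty}+\|\lambda\|_{L^\infty}\le\bar c$. The constant depends on $b$ and $Y$, and can be taken the same for all $b\in\BL$.
\end{proposition}
\begin{proof}
By \eqref{eq:design}, $|\lambda^0_\xi|$ and $\|h\|$ are bounded. The second-order condition for the maximum, in the direction $(v,0,v')$, gives
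\[
2v'\cdot F(v,\lambda)\le\Lambda(|v|^2+|v'|^2)+\gamma\cdot F(v,v).
\]
Taking $|v|=1$ and $v'=F(v,\lambda)/\Lambda$, we find $|F(v,\lambda)|^2\lesssim1+|\gamma|$. Hence $g:=(p_yF)\lambda-h_x$ satisfies
\[
\|g\|\lesssim\theta:=(1+\|\gamma\|_{L^\infty})^{1/2}.
\]
Regard $g$ as a forcing term in \eqref{eq:dtp}. Gronwall's inequality, applied forward to $\lambda$ and then backward to $\gamma$ from $\gamma(T)=G\lambda(T)$, yields
\begin{equation}\label{eq:gron}
\|\lambda\|_{L^\infty}+\|\gamma\|_{L^\infty}\lesssim\theta+\|\mu\| .
\end{equation}
Moreover, by \eqref{eq:dtp},
\[
\tfrac{d}{dt}(\gamma\cdot\lambda)=-\lambda\cdot B\lambda-\mu\cdot C\mu+g\cdot\lambda-h_u\cdot\mu-h_p\cdot\gamma .
\]
We integrate this and use $B,G\ge0$, $C>0$ and \eqref{eq:gron} to obtain $\|\mu\|^2\lesssim\theta(\theta+\|\mu\|)$. Thus $\|\mu\|\lesssim\theta$. Now \eqref{eq:gron} gives $\theta^2\lesssim\theta$, and the claim follows.
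\end{proof}

The next inequality sharpens the familiar monotone dependence of a Lagrange multiplier on the right-hand side of a constraint.

\begin{proposition}\label{prop:mono}
Let $b$ be a design and let $Y\subset\Y$ be compact. There is a bounded map $\Theta_b:\cell_b\cap Y\to\R^n$ such that
\begin{equation}\label{eq:mono}
|y'-y|^2\le\big(\Theta_b(y')-\Theta_b(y)\big)\cdot\big(\Psi(y')-\Psi(y)\big)\qquad\text{for all }y,y'\in\cell_b\cap Y .
\end{equation}
In particular, $\Psi$ is injective on $\cell_b$, and
\begin{equation}\label{eq:holder}
|y'-y|^2\lesssim|\Psi(y')-\Psi(y)|\qquad\text{for all }y,y'\in\cell_b\cap Y .
\end{equation}
The bound on $\Theta_b$ and the constant in \eqref{eq:holder} are uniform over $b\in\BL$.
\end{proposition}
\begin{proof}
For each point of $\cell_b\cap Y$ fix a dual field satisfying \eqref{eq:recover}. Let $D,D'$ and $\xi,\xi'$ be the dual fields and initial states of $y,y'$. Write $\delta y=y'-y$, $\delta U=U_{y'}-U_y$, and so on. By \eqref{eq:recover}, the function
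\[
\mathcal G(t)=\scl_\xi(U_y,\dee,t)-\scl_\xi(U_{y'},\dee,t)
\]
is nonnegative, and by \eqref{eq:identity},
\begin{equation}\label{eq:gap}
\int_0^T\mathcal G\,dt=E_\xi(y')-E_\xi(y)-\gamma(0)\cdot\delta\xi .
\end{equation}
Since $\p_U\scl_\xi$ vanishes at $U_y$, we have
\[
\mathcal G=\sch_\xi(U_{y'},t)-\sch_\xi(U_y,t)-h\cdot\delta U+\half\gamma\cdot F(\delta x,\delta x)-\delta p\cdot F(\delta x,\lambda).
\]
Both terms involving $F$ contain a factor $\delta x$. So \eqref{eq:design}, Proposition~\ref{prop:bound} and Young's inequality give $\mathcal G\ge c|\delta U|^2-\bar c|\delta x|^2$. By \eqref{eq:bilip} and the state equation, $|\delta U|\gtrsim|\delta y|$ and $|\delta x(t)|\le|\delta\xi|+\bar c\,t|\delta y|$. Hence $\mathcal G\ge c|\delta y|^2-\bar c|\delta\xi|^2$ on a fixed short interval $[0,t_0]$. Using $\mathcal G\ge0$ on $[t_0,T]$, we obtain
\[
c|\delta y|^2-\bar c|\delta\xi|^2\le E_\xi(y')-E_\xi(y)-\gamma(0)\cdot\delta\xi .
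\]
Add the same inequality with $y$ and $y'$ exchanged. The terms involving $E$ sum to $(E_\xi-E_{\xi'})(y')-(E_\xi-E_{\xi'})(y)$, which is $O(|\delta\xi||\delta y|)$ by \eqref{eq:design} and \eqref{eq:bilip}. Young's inequality then gives
\[
c|\delta y|^2\le(\gamma'(0)-\gamma(0))\cdot\delta\xi+\bar c|\delta\xi|^2 .
\]
This is \eqref{eq:mono} with $\Theta_b(y)=(\gamma(0)+\bar c\,\Psi(y))/c$.
\end{proof}

\begin{proposition}\label{prop:noseq}
Let $y_k\to y_*$ in $\Y$, with $y_k\neq y_*$ and $|\Psi(y_k)-\Psi(y_*)|\lesssim|y_k-y_*|^2$. Then each design recovers $y_k$ for only finitely many $k$. In particular, finitely many cells cannot cover a neighborhood of a degenerate extremal.
\end{proposition}
\begin{proof}
Otherwise, along a subsequence, $y_k\in\cell_b$ and $\Theta_b(y_k)\to\Theta_*$. Apply \eqref{eq:mono} to $y_k,y_l$ and let $l\to\infty$. This gives
\[
|y_k-y_*|^2\le|\Theta_b(y_k)-\Theta_*|\,|\Psi(y_k)-\Psi(y_*)|=o(|y_k-y_*|^2),
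\]
which is impossible. For the last claim take $y_k=y_*+v/k$ with $0\ne v\in\ker\nabla\Psi(y_*)$.
\end{proof}

It follows that a dual problem which succeeds on an open set also enforces a second-order condition. The \emph{Morse index} of an extremal is the number of negative eigenvalues of $\p_u^2J$.

\begin{proposition}\label{prop:morse}
Let $b$ be a quadratic design that does not depend on $\xi$. Suppose that it recovers an extremal $y(\xi)$ for every initial state $\xi$ in a connected open set $\Omega_0$. Then $y(\xi)$ is nondegenerate, depends analytically on $\xi$, and has constant Morse index. If one of the recovered controls is a local minimizer of the cost in $L^2$, then all of them are strict local minimizers.

If $A=0$, $\bar U=0$ and $\lambda^0=0$, then the origin is interior to $\Psi(\cell_b)$, and the recovered controls are strict local minimizers on the component of that interior which contains the origin.
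\end{proposition}
\begin{proof}
The function $W(\xi)=-\inf\tilde S_\xi$ is a supremum of affine functions. On $\Omega_0$ it equals $E(y(\xi))$, so it is finite and hence continuous there. The Lagrangian is the sum of a function of $(x,p)$ and a quadratic function of $u$ with Hessian $-a_uI$. Therefore $\mathcal G\ge\half a_u|\delta u|^2$, and \eqref{eq:gap} gives
\[
\half a_u\|u_{y(\xi')}-u_{y(\xi)}\|^2\le W(\xi')-W(\xi)-\gamma(0)\cdot(\xi'-\xi)\longrightarrow0\qquad\text{as }\xi'\to\xi .
\]
The final state depends continuously on $(\xi,u)$, so $y(\cdot)$ is continuous. It is also injective, and invariance of domain shows that $y(\Omega_0)\subset\cell_b$ is open. By Proposition~\ref{prop:noseq} this set contains no degenerate extremal. Thus $y(\cdot)$ is locally the analytic inverse of $\Psi$.

By \eqref{eq:gradJ}, $\p_u^2J\,\hat u=C\hat u-N^T\hat p$, where $(\hat x,\hat p)$ solves the linearized state and co-state equations with $\hat x(0)=0$ and $\hat p(T)=-G\hat x(T)$. This self-adjoint operator is a compact perturbation of $C$ and is norm continuous in $\xi$. The map $\hat u\mapsto\hat x(T)$ is an isomorphism from its kernel onto $\ker\nabla\Psi$. So the operator is invertible throughout $\Omega_0$, and its Morse index is constant. If the index is zero, the operator is coercive and the control is a strict local minimizer.

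Finally, if $A=0$ then $U_0=0$ is an extremal with $\p_u^2J\ge C$. It is therefore nondegenerate with index zero, and $\bar U=0$ recovers a neighborhood of it by Proposition~\ref{prop:suff}.
\end{proof}

\section{The number of dual problems needed for a set of initial states}\label{sec:count}

For $K\subset\Omega$, let $\nu_R(K)$ be the least number of designs in $\mathcal B_R$ whose cells cover $\Op(K)$, with $\nu_R(K)=\infty$ if there is no finite cover. Define $\nuL(K)\le\nu_R(K)$ in the same way from $\BL$.

\begin{proposition}\label{prop:dich}
Assume \textup{(H)}, and let $\xi_*\in\Omega$ have a unique optimal extremal $y_*$.
\begin{enumerate}
\item If $y_*$ is nondegenerate, the single base state $U_{y_*}$ strictly recovers the optimal extremal of every initial state near $\xi_*$.
\item If $y_*$ is degenerate, there is a unit vector $e$ with the following two properties. Given finitely many designs, none of them recovers any optimal extremal from $\xi_*+\tau e$ once $\tau>0$ is small enough. Moreover, for each $R$ and all small $\eps>0$,
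\begin{equation}\label{eq:third}
\nuL\big(\{\xi_*+\tau e:\eps\le\tau\le2\eps\}\big)\gtrsim\eps^{-1/3},
\end{equation}
with a constant independent of $\eps$.
\end{enumerate}
\end{proposition}

\begin{remark}
Shocks alone do not make the count infinite. If a compact set $K\subset\Omega$ has no conjugate point, then $\kappa$ is bounded on the compact set $\Op(K)$, and Proposition~\ref{prop:suff} gives $\nu_R(K)<\infty$ for large $R$. For any $\xi\in K$, the cheapest extremal returned by these finitely many problems is globally optimal. Different optimal controls at the same shock always need different designs, because $\Psi$ is injective on each cell.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:dich}]
The first part follows from Propositions~\ref{prop:compact} and~\ref{prop:suff}.

For the second, use \eqref{eq:lagr} to choose $v\in\ker\nabla\Psi(y_*)$ such that $e=\nabla P(y_*)v$ is a unit vector. It is orthogonal to the image of $\nabla\Psi(y_*)$. Any $y\in\Op(\xi_*+\tau e)$ tends to $y_*$ as $\tau\downarrow0$ and satisfies $\tau=e\cdot(\Psi(y)-\Psi(y_*))\lesssim|y-y_*|^2$. The first property now follows from Proposition~\ref{prop:noseq}.

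To prove \eqref{eq:third}, let $\hat u$ be the derivative of $u_y$ at $y_*$ in the direction $v$, and put $\varphi(\tau,s)=J(\xi_*+\tau e,u_{y_*}+s\hat u)$. Differentiate the identities $\p_uJ(\Psi(y),u_y)=0$ and $\p_\xi J(\Psi(y),u_y)=-P(y)$ in the direction $v$. At the origin we obtain $\varphi_s=\varphi_{ss}=0$ and $\varphi_{\tau s}=-1$. Also $\varphi_{sss}=0$, since $s=0$ minimizes $\varphi(0,\cdot)$ (cf.\ \cite{BMN}). Hence
\[
\varphi(\tau,s)=V(\xi_*)-\tau P(y_*)\cdot e-\tau s+O(\tau^2+\tau s^2+s^4).
\]
Taking $s$ to be a small multiple of $\tau^{1/3}$, we find for small $\tau>0$ that
\begin{equation}\label{eq:43}
V(\xi_*+\tau e)-V(\xi_*)+\tau P(y_*)\cdot e\le-c\,\tau^{4/3}.
\end{equation}

Fix a closed ball $Y\subset\Y$ centered at $y_*$. Let $\Sigma=\{\xi_*+\tau e:0<\tau\le r\}$, with $r$ so small that $\Op(\Sigma)\subset Y$. Then
\[
\Op(\Sigma)=\{y\in Y:\Psi(y)\in\Sigma\}\setminus\{y\in Y:\exists\,y'\in Y,\ \Psi(y')=\Psi(y),\ j(y')<j(y)\}.
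\]
We use two standard facts \cite{BM,Hi}. First, bounded subanalytic sets are stable under projections and differences. Second, if $y_*$ is in the closure of a subanalytic set, there is an analytic curve $y(\rho)$ with $y(0)=y_*$ that lies in the set for small $\rho>0$. Since $\Psi$ and $j$ are analytic, we obtain such a curve in $\Op(\Sigma)$. Write $\Psi(y(\rho))=\xi_*+\tau(\rho)e$ and
\[
\tau(\rho)=\tau_0\rho^k+\cdots,\qquad y(\rho)=y_*+v_0\rho^l+\cdots,\qquad \tau_0>0,\quad v_0\neq0 .
\]
Because $dj=-P\cdot d\Psi$, the derivative in $\rho$ of the left side of \eqref{eq:43} is $(P(y_*)-P(y(\rho)))\cdot e\,\tau'(\rho)$. That left side is therefore $O(\rho^{k+l})$, and \eqref{eq:43} forces $l\le k/3$.

Let $\rho_\eps=\eps^{1/k}$. The small $\rho>0$ with $\eps\le\tau(\rho)\le2\eps$ form an interval of length $\asymp\rho_\eps$ on which $\rho\asymp\rho_\eps$. For two of its points,
\[
|\delta y|\gtrsim|v_0\cdot\delta y|\gtrsim\rho_\eps^{l-1}|\delta\rho|,\qquad|\delta\xi|\lesssim\rho_\eps^{k-1}|\delta\rho| .
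\]
If both extremals lie in one cell, \eqref{eq:holder} gives $|\delta\rho|\lesssim\rho_\eps^{k+1-2l}$. So the number of cells needed is $\gtrsim\rho_\eps^{2l-k}\ge\eps^{-1/3}$.
\end{proof}

The exponent $1/3$ is attained in Sec.~\ref{sec:example}. Along a general segment, the count is controlled by the Hessian of the value function.

\begin{proposition}\label{prop:segment}
Assume \textup{(H)}, let $K\subset\Omega$ be compact, and let $R$ be sufficiently large. Let $\Sigma\subset K$ be a closed segment with unit direction $e$, and let $\Sigma_{\rm reg}$ be its set of regular points. Then
\[
\nuL(\Sigma)\gtrsim1+\int_{\Sigma_{\rm reg}}|\nabla^2V e|^2\,ds .
\]
If $\Sigma=\Sigma_{\rm reg}$, then also
\[
\nu_R(\Sigma)\lesssim1+\int_\Sigma|\nabla^2V|^2\,ds .
\]
The constants depend on $K$ and $R$ but not on $\Sigma$. In particular, for $n=1$ both counts are $\asymp1+\int_\Sigma|V''|^2$ on intervals of regular points.
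\end{proposition}
\begin{proof}
Take $Y=\Op(K)$. Let $s$ be arc length on $\Sigma$ in the direction $e$, and let $y(s)$ be the optimal extremal at a regular point.

Suppose that finitely many designs $b\in\BL$ cover $\Op(\Sigma)$, and put $\Sigma_b=\{s\in\Sigma_{\rm reg}:y(s)\in\cell_b\}$. By \eqref{eq:mono}, the function $\vartheta_b(s)=\Theta_b(y(s))\cdot e$ satisfies
\[
\Big|\frac{y(s')-y(s)}{s'-s}\Big|^2\le\frac{\vartheta_b(s')-\vartheta_b(s)}{s'-s}\qquad\text{for }s\ne s'\text{ in }\Sigma_b .
\]
It is thus nondecreasing, and it extends to a nondecreasing function on $\R$ with the same bound. The extension is differentiable almost everywhere, and $\Sigma_b$ has only countably many isolated points. Hence $|dy/ds|^2\le\sum_bd\vartheta_b/ds$ almost everywhere on $\Sigma_{\rm reg}$, and
\[
\int_{\Sigma_{\rm reg}}|dy/ds|^2\,ds\le2\sum_b\sup|\Theta_b| .
\]
The bounds on $\Theta_b$ are uniform and at least one design is needed, so \eqref{eq:hess} gives the lower bound.

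Now let $\Sigma=\Sigma_{\rm reg}$ and write $\kappa(s)=\kappa(y(s))$. We have $|dy/ds|\le\kappa$. Differentiating $\nabla\Psi^{-1}$ gives $|d\kappa/ds|\lesssim\kappa^2|dy/ds|$ almost everywhere, so that $|d\log\kappa/ds|\lesssim\kappa^2$. Cut $\Sigma$ into at most $1+\delta^{-1}\int_\Sigma\kappa^2$ intervals, each with $\int\kappa^2\le\delta$. For a small fixed $\delta$, the function $\kappa$ varies by at most a factor $2$ on each of them. For $s,s_0$ in the same interval it follows that
\[
\kappa(s)|y(s)-y(s_0)|\le2\delta\le c_1 .
\]
By Proposition~\ref{prop:suff}, the base state $U_{y(s_0)}$ serves that whole interval. It belongs to $\mathcal B_R$ if $R\ge\max_{y\in Y}\|U_y\|$. The upper bound now follows from \eqref{eq:hess}.
\end{proof}

\section{The count near a cusp}\label{sec:cusp}

Let $n\ge2$. We call $\xi_*\in\Omega$ a \emph{cusp} if it has a unique optimal extremal $y_*$ and $\Psi$ takes the form
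\begin{equation}\label{eq:cusp}
\zeta_1=s^3+w_2s,\qquad\zeta_i=w_i\quad(2\le i\le n)
\end{equation}
in smooth coordinates $(s,w)=(s,w_2,\dots,w_n)$ centered at $y_*$ and $\zeta$ centered at $\xi_*$. This is the simplest way for a set of shocks to end. Put $\Gamma=\{\zeta_1=\zeta_2=0\}$; the first step of the proof below shows that these are the conjugate points near $\xi_*$. We count the dual problems needed for
\[
K_\eps=\{\xi:|\xi-\xi_*|\le r,\ \operatorname{dist}(\xi,\Gamma)\ge\eps\}.
\]

\begin{proposition}\label{prop:cusp}
Assume \textup{(H)} and let $\xi_*$ be a cusp. Fix $r>0$ sufficiently small and $R$ sufficiently large. As $\eps\to0$,
\[
\nuL(K_\eps)\asymp\eps^{-1/2}.
\]
If $n=2$, then also $\nu_R(K_\eps)\asymp\eps^{-1/2}$. If $n\ge3$, then $\eps^{-1/2}\lesssim\nu_R(K_\eps)\lesssim\eps^{-1}$.
\end{proposition}

\begin{proof}
For small $r$, all optimal extremals with $|\xi-\xi_*|\le r$ lie in an arbitrarily small part of the chart. Let $\sigma=3s^2+w_2$ be the Jacobian determinant of \eqref{eq:cusp}.

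\emph{Step 1: optimal extremals stay away from the fold $\{\sigma=0\}$.} We claim that optimal extremals near $y_*$ satisfy $w_2\ge-2s^2$. This implies
\begin{equation}\label{eq:sigma}
s^2\le\sigma,\qquad|w_2|\le2\sigma,\qquad\text{and hence}\quad\sigma\gtrsim|\zeta_1|+|\zeta_2|\gtrsim\eps\ \text{ on }\Op(K_\eps).
\end{equation}

From $dj=-P\cdot d\Psi$ we get $\p_sj=q\sigma$, where $q=-P\cdot\p\xi/\p\zeta_1$. At the origin $\p_s\zeta=0$, so $\beta:=\p_sq(0)=-\p_sP\cdot\p\xi/\p\zeta_1$. By \eqref{eq:lagr}, $\p_sP$ is nonzero and orthogonal to $\p\xi/\p\zeta_i$ for $i\ge2$. Thus $\beta\neq0$.

The point $(s,0)$ is the only preimage of its initial state in the chart, so it is optimal. Along the $\zeta_1$-axis we therefore have
\[
V=V(\xi_*)+q(0)\zeta_1+\big(\tfrac34\beta+o(1)\big)|\zeta_1|^{4/3}.
\]
The smooth function $J(\cdot,u_{y_*})$ touches $V$ from above at $\xi_*$. Hence $\beta<0$.

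Now let $w_2=-\rho^2$ and $s=\rho z$, with $\rho>0$ and $z$ bounded. Put $\tau=\zeta_1/\rho^3=z^3-z$ and $\phi_\tau(z)=\frac14z^4-\frac12z^2-\tau z$. Integrating $\p_sj=q\sigma$ gives, uniformly as $w\to0$,
\begin{align}
j(s,w)-j(0,w)-q(0,w)\zeta_1&=\beta\rho^4\big(\tfrac34z^4-\half z^2+o(1)\big)\notag\\
&=|\beta|\rho^4\big(\phi_\tau(z)+o(1)\big).\label{eq:maxwell}
\end{align}
Suppose that the claim fails along optimal extremals tending to $y_*$. Their rescaled coordinates satisfy $z_k^2<1/2$, and we may assume that $z_k\to z$ and $\tau_k\to\tau$. Let $z_k'$ be a global minimizer of $\phi_{\tau_k}$. The $z_k'$ are bounded and satisfy $(z_k')^3-z_k'=\tau_k$, so replacing $z_k$ by $z_k'$ does not change the initial state. Optimality and \eqref{eq:maxwell} give $\phi_{\tau_k}(z_k)\le\min\phi_{\tau_k}+o(1)$. Hence $z$ minimizes $\phi_\tau$. Then $z\neq0$, because $\min\phi_\tau\le-\frac14$. Comparison with $-z$ gives $0\le\tau z=z^2(z^2-1)$. This contradicts $z^2\le1/2$.

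\emph{Step 2: the lower bound.} Consider the extremals with $|s|\le\eps^{1/2}$, $w_2=\ell\eps$ and $w_i=0$ for $i\ge3$. Each is the only preimage of its initial state in the chart, so it is optimal. These initial states lie in $K_\eps$ if $\ell$ is a large constant and $\eps$ is small. Along this curve $|\delta y|\gtrsim|\delta s|$ and $|\delta\xi|\lesssim\eps|\delta s|$. By \eqref{eq:holder}, two of its points in the same cell have $|\delta s|\lesssim\eps$. Thus $\nuL(K_\eps)\gtrsim\eps^{-1/2}$.

\emph{Step 3: the upper bounds.} The base state has to be accurate in only one direction. For $\bar y$ near $y_*$ and $\alpha\in\R$, take
\[
\bar U=U_{\bar y}+\alpha\,\p_sU_{\bar y}.
\]
In the notation of Proposition~\ref{prop:suff},
\[
\p_sE(y)=\langle\p_sU_{\bar y},\p_sU_y\rangle\,(\chi-\alpha),\qquad
\chi=\chi(y,\bar y):=\frac{\langle U_y-U_{\bar y},\p_sU_y\rangle}{\langle\p_sU_{\bar y},\p_sU_y\rangle}.
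\]
The denominator is $\asymp1$ near $y_*$, so $|\chi|\lesssim|y-\bar y|$. In the coordinates $\zeta$, the covector $\eta$ has the components
\[
\eta_1=\p_sE/\sigma,\qquad\eta_2=\p_{w_2}E-s\eta_1,\qquad\eta_i=\p_{w_i}E\quad(i\ge3).
\]
Also $|\nabla E(y)|\lesssim\|U_y-\bar U\|\lesssim|y-\bar y|+|\alpha|$. Suppose that $\sigma(y)>0$ and
\begin{equation}\label{eq:window}
|\alpha-\chi(y,\bar y)|\le\delta\,\sigma(y).
\end{equation}
Then $|\eta|+\|U_y-\bar U\|\lesssim\delta+|y-\bar y|$. So for a small fixed $\delta$, and for $y,\bar y$ close to $y_*$, condition \eqref{eq:window} implies that $\bar U$ strictly recovers $y$.

Take first $\bar y=y_*$. By \eqref{eq:sigma}, values of $\alpha$ on a bounded grid of mesh $c\,\eps$ serve all of $\Op(K_\eps)$. Hence $\nu_R(K_\eps)\lesssim\eps^{-1}$.

Fewer values suffice if
\begin{equation}\label{eq:root}
|\chi|\lesssim\sigma^{1/2}\quad\text{on }\Op(K_\eps).
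\end{equation}
In that case the extremals with $2^{-k}\le\sigma<2^{1-k}$ are served by a grid of mesh $\delta2^{-k}$ in an interval of length $O(2^{-k/2})$, which has $O(2^{k/2})$ points. Summing over $2^{-k}\gtrsim\eps$ gives $O(\eps^{-1/2})$ values of $\alpha$.

For $n=2$ and $\bar y=y_*$, \eqref{eq:root} follows from $|\chi|\lesssim|s|+|w_2|$ and \eqref{eq:sigma}. For general $n$, let $\bar y$ be the point with coordinates $(0,\zeta_2(\xi),\dots,\zeta_n(\xi))$. Then $|\chi|\lesssim|s|$, and \eqref{eq:root} holds again. For each $\alpha$ this base state is a smooth function of $\xi$ on the ball $|\xi-\xi_*|\le r$. Composed with the nearest-point projection onto that ball, it defines a design in $\BL$ for large $R$.
\end{proof}

\subsection{An Example}\label{sec:example}

We show that cusps occur and that the exponents above cannot be improved. Let $n=2$, $m=1$ and $T=\pi/2$, and consider
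\[
\dot x_1=u,\qquad\dot x_2=\half x_1^2,\qquad J=\half\int_0^Tu^2\,dt+\half x_2(T)^2 .
\]
Integrating the two equations in turn shows that (H) holds with $\Omega=\R^2$. Extremals satisfy $p_2\equiv-y_2$, $u=p_1$, $\ddot x_1=y_2x_1$ and $\dot x_1(T)=0$. Write $y_2=-\omega^2$, with $\omega$ real or imaginary. Then $x_1=y_1\cos\omega(T-t)$ and
\[
\Psi(y)=\Big(y_1\cos\omega T,\ \ y_2-\half y_1^2\int_0^T\cos^2\omega t\,dt\Big).
\]
Let $\xi_*=y_*=(0,-1)$. An extremal from $(\tau,-1)$ has $y_2\ge-1$. If $y_2>-1$, then $\cos\omega T>0$ and
\[
y_2+1=\half\tau^2\int_0^T\frac{\cos^2\omega t}{\cos^2\omega T}\,dt .
\]
For each $\delta>0$ the integrand is bounded on $\{y_2\ge-1+\delta\}$. Consequently $y_*$ is the only extremal from $\xi_*$. Likewise, as $\tau\to0$, \emph{all} extremals from $(\tau,-1)$ have $y_2\to-1$, and hence $y_1\to0$. Since $\nabla\Psi(y_*)=\operatorname{diag}(0,1)$, they satisfy $|\tau|\lesssim|y-y_*|^2$. Proposition~\ref{prop:noseq} now shows that \emph{any finitely many designs recover no extremal at all from $(\tau,-1)$, for all sufficiently small $\tau\ne0$.}

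In the coordinates $s=y_1$ and $w=\xi_2+1$ we have $y_2+1=w+\frac\pi8s^2+O(s^4+s^2|w|)$, and so
\[
\xi_1=\psi(s,w)=\tfrac\pi4\,s\big(w+\tfrac\pi8s^2\big)+O\big(|s|(s^2+|w|)^2\big).
\]
By Whitney's theorem \cite{Wh}, a smooth germ $(s,w)\mapsto(\psi(s,w),w)$ with $\psi_s=\psi_{ss}=0$ and $\psi_{sss}\psi_{sw}\neq0$ at the origin has the form \eqref{eq:cusp} in suitable coordinates. Thus $\xi_*$ is a cusp, and $\nu_R(K_\eps)\asymp\eps^{-1/2}$.

On the line $w=0$ we have $|\tau|\asymp|s|^3$. For small $\tau\neq0$ the point $(\tau,-1)$ is regular, with $\kappa\asymp|\tau|^{-2/3}$. By Proposition~\ref{prop:segment} and \eqref{eq:hess}, $O(\eps^{-1/3})$ base states serve $\eps\le|\tau|\le2\eps$. Here $e=\pm(1,0)$, so \eqref{eq:third} is sharp.

Finally, let $n\ge3$ and append cost-free states with $\dot x_i=0$ for $i\ge3$. The point $(0,-1,0,\dots,0)$ is a cusp, and locally $\Gamma=\{\xi_1=0,\ \xi_2=-1\}$. In product coordinates, $\chi(y,y_*)$ does not depend on the new variables. So \eqref{eq:root} holds with $\bar y=y_*$, and $\nu_R(K_\eps)\asymp\eps^{-1/2}$.

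Now replace $\dot x_3=0$ by $\dot x_3=u$. In terms of the conserved quantity $d=x_3-x_1$ this is the same control problem, with the same cusp and the same $\Gamma$. Consider the extremals with $y_1=0$, $y_2=-1+\eps$, $|d|\le r/2$ and $y_i=0$ for $i>3$. Their initial states lie in $K_\eps$ for small $\eps$. The formula for $\Psi$ shows that these states have no other extremals, so these extremals are optimal. If $b\in\mathcal B_R$ recovers one of them, then \eqref{eq:transv} and Proposition~\ref{prop:bound} give
\[
|\p_{y_1}E|\lesssim|\p_{y_1}\Psi|\lesssim\cos\omega T\lesssim\eps,
\]
where the derivative is taken at fixed $d$. On the other hand, since $x_3=x_1+d$, the quantity $\p_{y_1}E$ is affine in $d$ with slope $a_x\int_0^T\cos\omega t\,dt\asymp1$. Each cell therefore contains values of $d$ only from an interval of length $O(\eps)$. Together with Proposition~\ref{prop:cusp}, this gives $\nu_R(K_\eps)\asymp\eps^{-1}$. Both bounds for $n\ge3$ are thus attained by a single control problem, written in two linear coordinate systems.

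\end{document}
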